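\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,a4wide,hyperref}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\title[Range of validity of the proportional limit]{Sharp total variation rates and the critical window for the proportional limit of deep linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
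When its depth $L$ and width $N$ diverge proportionally, a linear neural network with Gaussian weights and fixed input and output dimensions converges in law to a mixture of Gaussians. We determine the total variation distance between the network and this mixture, up to absolute constants, for every depth, width, output dimension and set of inputs. For $L\asymp N$ the distance is of order $\min\{1,d^{5/2}/N\}$, where $d$ is the smaller of the number of outputs and the rank of the data. The mixture is therefore a valid approximation exactly when $d=o(N^{2/5})$, and we compute the limiting distance at this threshold. For fixed $d$ it remains valid exactly when $L=o(N^3)$. The upper bounds carry over to posterior distributions.
\end{abstract}

\maketitle

\section{Introduction}

Drawing the weights of a neural network at random produces a random function. Its law is the initial condition for training and the prior for Bayesian inference, and tractable descriptions of it come from scaling limits. If the width $N$ diverges at fixed depth $L$, the limit is a Gaussian process \cite{Neal}, and rates of convergence are available \cite{FHMNP}. In that limit different outputs are independent and the posterior covariance ignores the labels.

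More structure survives when $L/N\to a>0$. Hanin and Nica \cite{HN} showed that the norm of one propagated vector becomes log-normal, with an error bound in Kolmogorov distance. Li, Nica and Roy \cite{LNR} showed that the Gram matrix of a fixed number of inputs converges to a diffusion. For linear networks with several outputs, Bassetti, Ladelli and Rotondo \cite{BLR} started from the finite-width representation of \cite{BGIPR} and proved that prior and posterior converge to Gaussian mixtures, whose mixing matrix is given by iterated Brownian integrals.

These multivariate theorems give weak convergence, without a rate, while all other dimensions stay fixed. The limit is nevertheless used in high dimension. Li, de Dios Pont, Nica and Roy \cite{LDNR} derive its limiting spectrum, and Hanin and Jiang \cite{HJ} use it for inference on large data sets. Both papers let the dimension grow only after $L$ and $N$ have been sent to infinity. Joint limits are known for the evidence and the predictive posterior of networks with a scalar output \cite{HZ}, and there are local limit theorems with rates for random walks on a fixed symmetric space of rank one \cite{GK}. We know of no result that says for which dimensions the law of the whole network is close to the mixture.

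The closest high-dimensional analogue concerns a single $d\times d$ Wishart matrix with $N$ degrees of freedom. It is close in total variation to a Gaussian matrix exactly when $d^3=o(N)$ \cite{BDER,JL}, and R\'acz and Richey \cite{RR} computed the limiting distance at the threshold. The proofs of closeness compare explicit densities, which are not available in a usable form for long products.

In this paper we replace the convergence in law of \cite{BLR} by matching upper and lower bounds in total variation and Hellinger distance, valid for all values of the parameters (Proposition \ref{main}). For $L\asymp N$ they give the rate $1/N$ in fixed dimension and the threshold $N^{2/5}$ in growing dimension (Proposition \ref{proportional}). We then find the exact limiting distance at the threshold (Proposition \ref{window}) and pass to the posterior (Proposition \ref{posterior}). The upper bounds come from differentiating the law of the network with respect to its width. The theorem of \cite{BLR} is used to identify the endpoint of this interpolation.

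\section{Setting of the problem}

\subsection{Deep linear networks with Gaussian weights}

Let $\bX\ne0$ be an $N_0\times P$ matrix whose columns are the inputs. A linear network with $L\ge1$ hidden layers of width $N$ and $D$ outputs returns the $D\times P$ matrix
\[
f_{L,N}(\bX)=\frac{\bW^{(L)}}{\sqrt N}\cdots\frac{\bW^{(1)}}{\sqrt N}\frac{\bW^{(0)}}{\sqrt{N_0}}\,\bX .
\]
Here $\bW^{(0)}$ is $N\times N_0$, $\bW^{(L)}$ is $D\times N$, the other matrices are $N\times N$, and all entries are independent standard normal variables. We write $\Pi_{L,N}$ for the law of $f_{L,N}(\bX)$. Layer-dependent variances would multiply the network and its approximation by the same constant, which affects none of the distances below. The choice $\bX=I$ describes the entire random function.

\subsection{The prior as a Gaussian mixture}

For a real number $n\ge d$, let $\mu_n$ be the Wishart law with $n$ degrees of freedom and mean $I$ on the cone $\CS^+$ of positive definite $d\times d$ matrices. Its density is proportional to
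\begin{equation}\label{density}
(\det W)^{(n-d-1)/2}e^{-\frac n2\tr W}.
\end{equation}
We set $\mu_\infty=\delta_I$. The lower triangular Cholesky factor $V$ of $W\sim\mu_n$ is called a Bartlett matrix. Its entries are independent, with
\begin{equation}\label{bartlett}
nV_{kk}^2\sim\chi^2_{n-k+1},\qquad V_{jk}\sim\mathcal N(0,1/n)\quad(j>k).
\end{equation}
Let $N\ge D$ and let $\bar V^{L,N}$ be a product of $L$ independent $D\times D$ Bartlett matrices with $n=N$. Then $\Pi_{L,N}$ is the law of $N_0^{-1/2}\bar V^{L,N}\bZ\bX$, where $\bZ$ is an independent $D\times N_0$ standard Gaussian matrix; see \cite{BGIPR}. We denote by $\CQ_{L,N}$ the law of the mixing covariance $\bar V^{L,N}(\bar V^{L,N})^\top$.

\subsection{The proportional limit}

Let $a>0$, take independent standard Brownian motions $\mathsf B^{(k)}$ and $\mathsf B^{(j,k)}$, and put $Z^{(k)}_s=\sqrt{a/2}\,\mathsf B^{(k)}_s-kas/2$. Define a lower triangular $D\times D$ matrix by $\bar V^a_{kk}=\exp Z^{(k)}_1$ and, for $k>i$,
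\[
\bar V^a_{ki}=e^{Z_1^{(k)}}\sum_{h\ge1}\ \sum_{i=r_0<\dots<r_h=k}a^{h/2}\int_{0<s_1<\dots<s_h<1}\ \prod_{j=1}^he^{Z^{(r_{j-1})}_{s_j}-Z^{(r_j)}_{s_j}}\,d\mathsf B^{(r_j,r_{j-1})}_{s_j}.
\]
The integrals are Wiener integrals conditionally on the $Z^{(k)}$. Let $\CQ_a$ be the law of $\bar V^a(\bar V^a)^\top$, and $\Pi_a$ the law of $N_0^{-1/2}\bar V^a\bZ\bX$ with $\bZ$ independent of $\bar V^a$.

\begin{proposition}[{\cite[Proposition 3.2]{BLR}}]\label{source}
Fix $D$ and $\bX$. If $N\to\infty$ and $L/N\to a\in(0,\infty)$, then $\bar V^{L,N}\to\bar V^a$ in law. Consequently $\CQ_{L,N}\to\CQ_a$ and $\Pi_{L,N}\to\Pi_a$ weakly.
\end{proposition}

From the formula for $\bar V^a$ we shall need only triangularity and the law of the diagonal.

\medskip
\noindent{\bf Notation.} We write $\nu(f)=\int f\,d\nu$, and
\[
\dtv(\nu,\nu')=\tfrac12\int|d\nu-d\nu'|,\qquad \dH(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2,
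\]
so that $\dtv\le\dH\le\sqrt2$. The letters $c,C$ denote positive absolute constants that may change from line to line; a subscript indicates any further dependence. For matrices and tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product, while $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The standard normal distribution function is $\Phi$ and the digamma function is $\psi$.

\section{Main results}

The case $D=1$ suggests what to expect. There $\log(\bar V^{L,N})^2$ is a sum of $L$ independent copies of $\log(\chi^2_N/N)$, to be compared with $\mathcal N(-L/N,2L/N)$. Each summand has mean $-N^{-1}-\frac13N^{-2}+o(N^{-2})$, variance about $2/N$ and third cumulant about $-4/N^2$. The sum thus has a skewness of order $(LN)^{-1/2}$, which decreases with depth, and a standardized bias of order $(L/N^3)^{1/2}$, which increases with it. The same two errors turn out to govern the general case, where they carry different powers of the dimension.

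\subsection{Distance between the priors}

Set
\[
d=\min\{D,\operatorname{rank}\bX\},\qquad p=\max\{D,\operatorname{rank}\bX\},\qquad t=\frac LN,\qquad\tau=t+\frac1p,
\]
and
\begin{equation}\label{epsilon}
\omega(\theta)=\Big(\frac d\theta\Big)^{3/2}(1+d\theta),\qquad\eps=\frac L{N^2}\,\omega(\tau).
\end{equation}

\begin{proposition}[all depths, widths and dimensions]\label{main}
There are absolute constants $c,C>0$ such that, for all $L,N,D\ge1$ and every $\bX\neq0$,
\[
c\min\{1,\eps\}\le\dtv(\Pi_{L,N},\Pi_t)\le\dH(\Pi_{L,N},\Pi_t)\le C\min\{1,\eps\}.
\]
If $N\ge D$, the same inequalities hold for the mixing laws $\CQ_{L,N}$ and $\CQ_t$ on taking $d=D$ and $p=\infty$, that is, with
\begin{equation}\label{epsQ}
\eps=\sqrt{\frac{D^3}{LN}}+\sqrt{\frac{LD^5}{N^3}}.
\end{equation}
\end{proposition}

Since the Cholesky map is a bijection, \eqref{epsQ} also governs the distance between the laws of $\bar V^{L,N}$ and $\bar V^t$. In the proportional regime the resulting threshold cannot be moved by tuning the parameter $a$ of the limit.

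\begin{proposition}[the proportional regime]\label{proportional}
Let $t=L/N$ and $a$ belong to $[1/M,M]$. Then $\dtv(\Pi_{L,N},\Pi_t)\asymp_M\min\{1,d^{5/2}/N\}$, and
\begin{equation}\label{fixeda}
\dH(\Pi_{L,N},\Pi_a)\le C_M\Big(\frac{d^{5/2}}N+d^{3/2}|t-a|\Big).
\end{equation}
Along any sequence of parameters with $M$ fixed and $N\to\infty$, one has $\dtv(\Pi_{L,N},\Pi_a)\to0$ if and only if the right side of \eqref{fixeda} tends to zero.
\end{proposition}

\subsection{The critical window}

\begin{proposition}\label{window}
Suppose that $d\to\infty$, $td/\log d\to\infty$ and $Ld^5/N^3\to\gamma\in(0,\infty)$, with $p\ge d$ arbitrary. Then
\[
\dtv(\Pi_{L,N},\Pi_t)\longrightarrow2\Phi\Big(\sqrt{\gamma/160}\Big)-1.
\]
The same holds for $\dtv(\CQ_{L,N},\CQ_t)$ with $d=D$.
\end{proposition}

In particular, if $L/N\to a\in(0,\infty)$ and $d/N^{2/5}\to z\in(0,\infty)$, the proposition applies with $\gamma=az^5$.

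\subsection{Distance between the posteriors}

Let the columns of $\bX$ contain both the training and the test inputs. Let $\mathcal L(y|s)>0$ be a jointly measurable conditional density of the labels $y$ given the outputs $s$. Denote by $\Pi_{L,N}(\cdot|y)$ and $\Pi_t(\cdot|y)$ the posteriors of the outputs under the two priors.

\begin{proposition}\label{posterior}
If the labels $Y$ are generated by the finite network, then
\[
\E\,\dtv\big(\Pi_{L,N}(\cdot|Y),\Pi_t(\cdot|Y)\big)\le C\eps .
\]
For any fixed $y$ such that $\mathcal L(y|\cdot)$ is bounded,
\[
\dH\big(\Pi_{L,N}(\cdot|y),\Pi_t(\cdot|y)\big)\le C\eps\Big(\frac{\sup_s\mathcal L(y|s)}{\int\mathcal L(y|s)\,\Pi_t(ds)}\Big)^{1/2}.
\]
\end{proposition}

We point out three consequences. First, for a fixed number of outputs and $L\asymp N$, the prior and the typical posterior are within $O(1/N)$ of their limits, uniformly in the input dimension, the number of data points and the likelihood. Second, for fixed $d$ and $N\to\infty$, the distance in Proposition \ref{main} vanishes if and only if $L=o(N^3)$, a range much larger than the proportional regime. Third, the Gram matrix of $P\le N$ linearly independent inputs in the last hidden layer has law $\CQ_{L,N}$ in dimension $P$, up to a fixed congruence. In the regime $LP\asymp N$ of \cite{LDNR,HJ}, its distance from the linear covariance diffusion at time $L/N$ is therefore of order $\min\{1,P^2/N\}$. Beyond these thresholds the full laws differ, although coarse statistics such as the spectral distribution may still agree.

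\section{Proofs}

\subsection{Preliminary reductions}\label{prelim}

Call a finite signed measure on $\CS^+$ \emph{invariant} if it is preserved by all orthogonal conjugations. For invariant $\alpha$ and $\beta$, let $\alpha*\beta$ be the image of $\alpha\otimes\beta$ under $(A,B)\mapsto A^{1/2}BA^{1/2}$, and put
\[
T_\alpha f(Q)=\int f(gAg^\top)\,\alpha(dA),\qquad gg^\top=Q .
\]
The choice of $g$ is irrelevant. The operator $T_\alpha$ commutes with congruences, $T_\alpha f(I)=\alpha(f)$, and $T_\alpha T_\beta=T_{\alpha*\beta}$. Hence $*$ is associative. It is also \emph{commutative}, because $\alpha*\beta$ is invariant and the spectrum of $A^{1/2}BA^{1/2}$ is symmetric in $A$ and $B$.

A \emph{chain} is a law $\pi=\mu_{n_1}*\dots*\mu_{n_m}$ with real $n_\ell\ge d$. The \emph{duration} of a set of its indices is the sum of the corresponding $1/n_\ell$, and the duration of the chain is $\sum_\ell1/n_\ell$. We realize a chain with independent Bartlett matrices $V_\ell$ and write
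\[
W_\ell=V_\ell V_\ell^\top,\qquad H_\ell=W_\ell-I,\qquad b_\ell=V_1\cdots V_\ell,\qquad Q_\ell=b_\ell b_\ell^\top,
\]
so that $Q_m\sim\pi$. Let $\mathcal F_\ell=\sigma(V_1,\dots,V_\ell)$. Note that $\CQ_{L,N}=\mu_N^{*L}$, and that $\CQ_a$ is invariant by Proposition \ref{source}.

\begin{lemma}\label{reduction}
If $N<d$, then $\Pi_{L,N}$ and $\Pi_a$ are mutually singular. If $N\ge d$, their total variation and Hellinger distances equal those between the laws
\[
\nu=\mu_N^{*L}*\mu_p\qquad\text{and}\qquad\nu_a=\CQ_a*\mu_p,
\]
both taken in dimension $d$.
\end{lemma}

\begin{proof}
Write $\bX=O\bX'$, where $O$ has $r=\operatorname{rank}\bX$ orthonormal columns and $\bX'$ has full row rank. Right multiplication by $\bX'$ is injective, and $\bW^{(0)}O$ and $\bZ O$ are standard Gaussian. So it suffices to compare the $D\times r$ matrices $N^{-L/2}\bW^{(L)}\cdots\bW^{(0)}O$ and $\bar V^a\bZ O$. Transposition exchanges the roles of $D$ and $r$ in the first law, and by Proposition \ref{source} also in the second. We may thus assume $D=d$ and $r=p$.

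If $N<d$, the two matrices have different ranks almost surely. Otherwise, both laws are invariant under right multiplication by $O(p)$, so for either matrix $\mathbf F$ the conditional law given $\mathbf F\mathbf F^\top/p$ is the same. Conditioning on one Gaussian factor after another shows that $\mathbf F\mathbf F^\top/p$ has law $\nu$ in the first case and $\nu_a$ in the second.
\end{proof}

From now on we compare $\nu$ and $\nu_a$ for $N\ge d$ and $d\le p\le\infty$. The case $p=\infty$ gives the statements on the mixing laws.

Let $\CS$ be the space of symmetric $d\times d$ matrices. Let $(e_i)$ be its orthonormal basis formed by the $E_{kk}$ and the $(E_{jk}+E_{kj})/\sqrt2$, where $E_{jk}$ are the matrix units. We write $\nabla^k$ for Euclidean derivatives on $\CS$, and $\partial_B=\langle B,\nabla^k\rangle$ for a symmetric tensor $B\in\CS^{\otimes k}$. Two tensors, both invariant under orthogonal conjugation, play a special role:
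\[
J[X,Y]=\tr(XY),\qquad K[X,Y,Z]=\tr(XYZ).
\]
We have $|K|^2=\frac12\sum_{i,j}\tr(e_i^2e_j^2+e_ie_je_ie_j)$ and $\sum_ie_iYe_i=\frac12(Y+(\tr Y)I)$ for $Y\in\CS$. Therefore
\begin{equation}\label{norms}
|J|^2=\tfrac12d(d+1),\qquad|K|^2=\tfrac18(d^3+3d^2+4d).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{mult}
\text{the linear map $X\otimes Y\mapsto XY$ on $(\RE^{d\times d})^{\otimes2}$ has norm at most $\sqrt d$.}
\end{equation}

Let $W\sim\mu_n$ and $H=W-I$. For small $Y\in\CS$ one has $\E e^{\tr(YW)}=\det(I-2Y/n)^{-n/2}$. Hence, for $Y\in\CS$ and $j\ge2$,
\begin{equation}\label{cumulants}
\text{the $j$-th cumulant of $\tr(YH)$ is }(j-1)!\,(2/n)^{j-1}\tr Y^j .
\end{equation}
In particular $\|\tr(YH)\|_4\le C|Y|/\sqrt n$ for every matrix $Y$.

The density of the Wishart law with mean $I+X$ relative to $\mu_n$ is
\[
\Lambda(X,W)=\det(I+X)^{-n/2}\exp\Big(\frac n2\tr\big[W(I-(I+X)^{-1})\big]\Big).
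\]
Differentiating in $X$, define $h_B(W)=h_{n,B}(W)=\partial_B\Lambda(X,W)|_{X=0}$. These are tensor versions of the Laguerre polynomials of matrix argument \cite[Section 7.6]{Mu}. For measurable $f$ of polynomial growth,
\begin{equation}\label{weights}
\partial_BT_{\mu_n}f(I)=\E[h_B(W)f(W)],\qquad\text{and}\qquad h_B(W)=\tfrac n2\tr(BH)\ \text{ for }B\in\CS .
\end{equation}

\begin{lemma}\label{laguerre}
If $B$ has order $k$, then $h_B$ is a polynomial with leading part $(n/2)^k\langle B,W^{\otimes k}\rangle$, and it is orthogonal in $L^2(\mu_n)$ to all polynomials of degree less than $k$. For $k\le6$ one has $\|h_B\|_2^2\le Cn^k|B|^2$, and also $\|h_B\|_2^2\ge cn^k|B|^2$ if $n\ge100$.
\end{lemma}

\begin{proof}
The leading part is read off from $\Lambda$. It shows that the $h_B$ of order less than $k$ span the polynomials of degree less than $k$. The Laplace transform gives, for small $X$ and $Y$,
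\[
\E[\Lambda(X,W)\Lambda(Y,W)]=\det(I-XY)^{-n/2}=\exp\Big(\frac n2\sum_{j\ge1}\frac{\tr[(XY)^j]}j\Big).
\]
Every term has equal degrees in $X$ and $Y$, which proves orthogonality. By the exponential formula, the part of degree $k$ in each variable is
\[
\frac1{k!}\sum_{\sigma\in S_k}(n/2)^{\#\sigma}\langle X^{\otimes k},U_\sigma Y^{\otimes k}\rangle .
\]
Here $\#\sigma$ counts cycles, and the bracket is the product of $\tr[(XY)^j]$ over the cycle lengths $j$. Thus $U_\sigma$ is an isometry that permutes the $2k$ matrix indices, and $U_{\mathrm{id}}$ is the identity. It follows that $\|h_B\|_2^2=k!\sum_\sigma(n/2)^{\#\sigma}\langle B,U_\sigma B\rangle$. This differs from $k!(n/2)^k|B|^2$ by a relative error of at most $\prod_{j<k}(1+2j/n)-1\le e^{30/n}-1$.
\end{proof}

\subsection{A smoothing estimate}

The next lemma says that, up to duration of order $1/d$, a chain smooths as much as a Euclidean Gaussian kernel, with constants free of the dimension. Averaging integration-by-parts weights over time is the idea behind the Bismut--Elworthy--Li formula \cite{EL}.

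\begin{lemma}\label{smoothing}
Let $\pi$ be a chain of duration $\theta\le2/d$. For $1\le k\le6$ and bounded measurable $f$,
\[
|\nabla^kT_\pi f(I)|\le C\theta^{-k/2}\|f\|_{L^2(\pi)} .
\]
\end{lemma}

\begin{proof}
By \eqref{weights}, $\partial_BT_\pi f(I)=\E[h_{n_1,B}(W_1)f(Q_m)]$. If some $n_\ell\le400/\theta$, move that factor to the first position and apply Lemma \ref{laguerre}. We may therefore assume $n_\ell>400/\theta\ge200d$ for all $\ell$. The same formula shows that both sides are continuous in $f\in L^2(\pi)$, so we may take $f\in C_c^\infty(\CS^+)$.

For $X\in\RE^{d\times d}$ set $\CD_Xf(Q)=\frac d{ds}f(e^{sX}Qe^{sX^\top})|_{s=0}$. This operator preserves $C_c^\infty$ and commutes with every $T_{\mu_n}$. Since $e^{sX}b=be^{sb^{-1}Xb}$, formula \eqref{weights} gives
\begin{equation}\label{ibp}
\E[\CD_Xf(Q_m)\,|\,\mathcal F_{\ell-1}]=\E\big[f(Q_m)\,n_\ell\tr(b_{\ell-1}^{-1}Xb_{\ell-1}H_\ell)\,\big|\,\mathcal F_{\ell-1}\big].
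\end{equation}
Starting from the first index, form six adjacent blocks $\mathcal B_1,\dots,\mathcal B_6$ with durations $\theta_j\in[\theta/7,\theta/6]$. Define random linear functionals
\[
S_j(X)=\frac1{\theta_j}\sum_{\ell\in\mathcal B_j}\tr(b_{\ell-1}^{-1}Xb_{\ell-1}H_\ell).
\]
Each is a convex combination of the weights in \eqref{ibp}. Using \eqref{ibp} in block $k$, then in block $k-1$, and so on, we obtain
\begin{equation}\label{iterated}
\E[f(Q_m)S_1(X_1)\cdots S_k(X_k)]=\CD_{X_1}\cdots\CD_{X_k}T_\pi f(I).
\end{equation}

We claim that, for every deterministic $A\in(\RE^{d\times d})^{\otimes k}$,
\begin{equation}\label{tensor}
\|(S_1\otimes\dots\otimes S_k)(A)\|_2\le C\theta^{-k/2}|A|.
\end{equation}
Let $\kappa(b)=\|b\|_\op\|b^{-1}\|_\op$, so that $|b^{-1}Xb|\le\kappa(b)|X|$. Burkholder's and Minkowski's inequalities, \eqref{cumulants} and Lemma \ref{moments} give
\[
\|S_1(X)\|_4^2\le\frac C{\theta^2}\sum_{\ell\in\mathcal B_1}\frac{\|\kappa(b_{\ell-1})\|_4^2\,|X|^2}{n_\ell}\le\frac C\theta|X|^2 .
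\]
This covers $k=1$. For the induction step, write $A=\sum_\iota A_\iota\otimes F_\iota$, where $(F_\iota)$ is an orthonormal basis of the tensors of order $k-1$. Let $b$ be the product of the $V_\ell$ in the first block. For $j\ge2$ we have $S_j(X)=S_j'(b^{-1}Xb)$, where the $S_j'$ are built in the same way from the chain with its first block deleted. By induction, the second moment in \eqref{tensor}, conditioned on the first block, is at most
\[
C\theta^{1-k}\kappa(b)^{2k-2}\sum_\iota S_1(A_\iota)^2 .
\]
Take expectations and apply Cauchy--Schwarz to each term. As $\E\kappa(b)^{20}\le C$ by Lemma \ref{moments}, this proves \eqref{tensor}.

Put $u=T_\pi f$. By \eqref{iterated} and \eqref{tensor}, the multilinear form $\CD_{X_1}\cdots\CD_{X_k}u(I)$ has Hilbert--Schmidt norm at most $C\theta^{-k/2}\|f\|_{L^2(\pi)}$. For symmetric $X_i$, the chain rule expands this form over the set partitions of $\{1,\dots,k\}$. The partition into singletons gives $2^k\nabla^ku(I)$. A partition into $j$ parts gives $\nabla^ju(I)[Y_1,\dots,Y_j]$, where each $Y_i$ is a sum of boundedly many products of the matrices indexed by one part. By \eqref{mult},
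\[
|\nabla^ku(I)|\le C\theta^{-k/2}\|f\|_{L^2(\pi)}+C\sum_{1\le j<k}d^{(k-j)/2}|\nabla^ju(I)|.
\]
Since $d\le2/\theta$, the lemma follows by induction on $k$.
\end{proof}

\subsection{Differentiation with respect to the width}

In this subsection $n\ge100d$. By \eqref{density} and dominated convergence, $\mu_n$ is a $C^1$ function of $1/n$ with values in $L^1$, and
\[
\frac{d\mu_n}{d(1/n)}=\mathsf s_n\mu_n,\qquad\mathsf s_n(W)=\frac{n^2}2(\tr W-\log\det W)+\text{const},\qquad\mu_n(\mathsf s_n)=0 .
\]
Define $\rho_n$ by
\begin{equation}\label{score}
\mathsf s_n=h_J-\frac4{3n}h_K+\rho_n .
\end{equation}
All four functions are centered and invariant under orthogonal conjugation.

\begin{lemma}\label{expansion}
One has $\rho_n=\sum_{k=2}^6h_{B_k}+\rho_n^>$, where $B_k$ has order $k$ and
\[
|B_2|\le C\frac dn,\qquad|B_3|\le C\frac{d^2}{n^{3/2}},\qquad|B_k|\le C\frac{d^{k/2}}{n^{k-2}}\quad(4\le k\le6),\qquad\|\rho_n^>\|_2\le C\frac{d^{7/2}}{n^{3/2}} .
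\]
\end{lemma}

\begin{proof}
Let $h_{B_k}$ be the orthogonal projection of $\rho_n$ on the $h_B$ of order $k$, and let $\rho_n^>$ be the part of $\rho_n$ orthogonal to the polynomials of degree at most $6$.

Take a polynomial $u$ of degree at most two, with quadratic part $\langle A,W\otimes W\rangle$. By \eqref{cumulants}, $\mu_n(u)=u(I)+n^{-1}\partial_Ju(I)$, so $\mu_n(\mathsf s_nu)=\partial_Ju(I)$. With \eqref{weights} this gives
\[
\mu_n(\rho_nu)=-\partial_J(T_{\mu_n}u-u)(I),\qquad(T_{\mu_n}u-u)(Q)=\frac1n\sum_{i,j,k,l}A_{ij,kl}(Q_{ik}Q_{jl}+Q_{il}Q_{jk}).
\]
Hence $|\mu_n(\rho_nu)|\le4d|A|/n$. In particular the projections of orders $0$ and $1$ vanish. For $u=h_{B_2}$ we have $A=n^2B_2/4$, and Lemma \ref{laguerre} yields $cn^2|B_2|^2\le dn|B_2|$.

For the remaining terms we use the Brascamp--Lieb inequality \cite{BrL,BoL}. It states that $\Var\phi\le\E\langle(\nabla^2U)^{-1}\nabla\phi,\nabla\phi\rangle$ for a probability density $e^{-U}$ on an open convex set with $\nabla^2U>0$. For \eqref{density} it reads
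\[
\Var\phi(W)\le\frac2{n-d-1}\,\E\tr\big[(W\nabla\phi)^2\big].
\]
Apply it to $\phi_k=\log\det W-\sum_{j=1}^{k-1}(-1)^{j-1}j^{-1}\tr H^j$, for which $W\nabla\phi_k=(-H)^{k-1}$. Lemma \ref{moments} gives $\Var\phi_k\le C(d/n)^k$ for $4\le k\le7$.

For these $k$, the function $\rho_n+\frac{n^2}2\phi_k$ is a polynomial of degree less than $k$. So the part of $\rho_n$ orthogonal to such polynomials has norm at most $Cn^2(d/n)^{k/2}$. With Lemma \ref{laguerre}, this bounds $B_4,B_5,B_6$ and $\rho_n^>$. Finally, $\mathsf s_n+\frac{n^2}2\phi_4$ and $-\frac4{3n}h_K$ have the same leading part $-\frac{n^2}6\tr W^3$. Thus $\rho_n+\frac{n^2}2\phi_4$ has degree at most two, and $\|h_{B_3}\|_2\le Cd^2$.
\end{proof}

For a signed measure $\alpha$ and a probability measure $\pi$, write
\[
\|\alpha\|_\pi=\|d\alpha/d\pi\|_{L^2(\pi)}=\sup\{|\alpha(f)|:\ f\text{ bounded},\ \pi(f^2)\le1\}.
\]
The next lemma measures how much of each term of \eqref{score} remains visible at the end of a chain. Projecting a score on the final state in this way is familiar from information-theoretic proofs of the central limit theorem \cite{JB}.

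\begin{lemma}\label{projection}
Let $L\ge1$, $d\le p\le\infty$ and $\theta=L/n+1/p$. For an invariant function $w$ put
\[
[w]=\big\|(w\mu_n)*\mu_n^{*(L-1)}*\mu_p\big\|_{\mu_n^{*L}*\mu_p}.
\]
Then
\[
[h_J]\le C\frac d\theta\sqrt{1+d\theta},\qquad[h_K]\le C\omega(\theta),\qquad[\rho_n]\le\frac Cn\Big(\frac1d+\sqrt{\frac dn}\Big)\omega(\theta).
\]
\end{lemma}

\begin{proof}
Let $\pi=\mu_n^{*L}*\mu_p$. The signed measure in the definition of $[w]$ maps $f$ to $\E[w(W_1)f(Q_m)]$. For $w=h_B$, invariant or not, this expectation equals $\partial_BT_\pi f(I)$.

Suppose first that $L\le n/d$, so that $1/n\le\theta\le2/d$. Lemma \ref{smoothing} and \eqref{norms} give the first two bounds. Lemmas \ref{smoothing} and \ref{expansion}, with Cauchy--Schwarz for $\rho_n^>$, give
\[
[\rho_n]\le\frac Cn\Big(\frac d\theta\Big)^{3/2}\Big\{\sqrt{\frac\theta d}+\sqrt{\frac dn}+\sum_{k=4}^6\Big(\frac d{n^2\theta}\Big)^{(k-3)/2}+\sqrt{\frac dn}\,(d\theta)^{3/2}\Big\}.
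\]
The expression in braces is at most $C(1/d+\sqrt{d/n})$.

Now let $L>n/d$. The chain contains at least $c\,d\theta$ disjoint blocks of $\lfloor n/d\rfloor$ factors $\mu_n$, each of duration between $1/(2d)$ and $1/d$. For a single block, the three bounds just proved are $Cd^2$, $Cd^3$ and $Cn^{-1}(1/d+\sqrt{d/n})d^3$. By Lemma \ref{averaging}, the bounds for the whole chain are these multiplied by $C(d\theta)^{-1/2}$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{main}: upper bound}\label{upper}

If $N<100d$, then $1/p\le100t$, so $\eps\ge c\sqrt t\,d^{5/2}/N\ge c$ and there is nothing to prove. Assume $N\ge100d$. Fix an integer $j\ge1$, and for $0<x<1$ set
\[
\pi_x=\mu_n^{*L}*\mu_{n'}^{*(jL)}*\mu_p,\qquad n=\frac Nx,\qquad n'=\frac{jN}{1-x}.
\]
All these chains have duration $\tau$. The curve is $C^1$ in $L^1$ and extends weakly continuously to $\pi_1=\nu$ and $\pi_0=\mu_{jN}^{*(jL)}*\mu_p$. Let $\pi_x^{(n)}$ denote $\pi_x$ with one factor $\mu_n$ removed. By commutativity,
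\[
\dot\pi_x=t\,\big\{(\mathsf s_n\mu_n)*\pi_x^{(n)}-(\mathsf s_{n'}\mu_{n'})*\pi_x^{(n')}\big\}.
\]
Insert \eqref{score} and integrate a bounded function $f$. The terms coming from $h_{n,J}$ and $h_{n',J}$ both equal $\partial_JT_{\pi_x}f(I)$, so they cancel. What remains is
\begin{equation}\label{derivative}
\dot\pi_x(f)=-\frac{4t}3\Big(\frac1n-\frac1{n'}\Big)\partial_KT_{\pi_x}f(I)+\mathcal E_x(f),
\end{equation}
where $\mathcal E_x$ collects the contributions of $\rho_n$ and $\rho_{n'}$.

To estimate the terms with $n$, discard the factors $\mu_{n'}$ by Lemma \ref{averaging} and apply Lemma \ref{projection} with $\theta=xt+1/p\ge x\tau$. Since $\omega$ is decreasing and $\omega(x\tau)\le x^{-3/2}\omega(\tau)$, we have $t\,\omega(\theta)/n\le\eps x^{-1/2}$. The terms with $n'$ are treated in the same way. With $g(x)=x^{-1/2}+(1-x)^{-1/2}$ we get, uniformly in $j$,
\begin{equation}\label{speed}
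\|\dot\pi_x\|_{\pi_x}\le C\eps\,g(x),\qquad\|\mathcal E_x\|_{\pi_x}\le C\Big(\frac1d+\sqrt{\frac dN}\Big)\eps\,g(x).
\end{equation}
As $g$ is integrable, Lemma \ref{path} gives $\dH(\nu,\mu_{jN}^{*(jL)}*\mu_p)\le C\eps$. Let $j\to\infty$ with everything else fixed. Proposition \ref{source} and the weak lower semicontinuity of $\dH$ give $\dH(\nu,\nu_t)\le C\eps$. \qed

\subsection{Proof of Proposition \ref{main}: lower bound}\label{lower}

By the upper bound and Lemma \ref{test}, it suffices to find a statistic $\phi$ and a number $\sigma>0$ with two properties. The centered $L^4$ norm of $\phi$ must be at most $\sigma$ under both $\nu$ and $\nu_t$, and
\begin{equation}\label{goal}
|\nu(\phi)-\nu_t(\phi)|\ge c\,\eps\,\sigma .
\end{equation}
Let $R$ be the observed matrix, and let $c_0\le1$ be a small absolute constant, to be fixed in the second case.

\medskip
\noindent\emph{The case $d\tau\ge c_0$.} Let $\xi_k$ be the logarithm of the squared $k$-th diagonal entry of the Cholesky factor of $R$. By \eqref{bartlett}, the $\xi_k$ are independent under $\nu$ and under $\nu_a$. In both cases $\xi_k$ contains an independent summand $\log(\chi^2_{p-k+1}/p)$, absent if $p=\infty$. Under $\nu$ the rest is a sum of $L$ independent copies of $\log(\chi^2_{N-k+1}/N)$, and under $\nu_a$ it is $\mathcal N(-ka,2a)$. Therefore
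\begin{equation}\label{bias}
\nu_a(\xi_k)-\nu(\xi_k)=L\delta_k+k(t-a),\qquad\delta_k=\log\frac N2-\psi\Big(\frac{N-k+1}2\Big)-\frac kN .
\end{equation}
With $y=(k-1)/N$ and $z=(N-k+1)/2$,
\[
\delta_k=\big[-\log(1-y)-y\big]+\Big[\frac1{2z}-\frac1N\Big]+\Big[\log z-\frac1{2z}-\psi(z)\Big].
\]
The first two brackets are nonnegative. By Binet's formula the third is $2\int_0^\infty\frac{s\,ds}{(s^2+z^2)(e^{2\pi s}-1)}\asymp z^{-2}$. Hence, for $k\le\lceil N/2\rceil$,
\begin{equation}\label{delta}
\delta_k\asymp\frac{k^2}{N^2},\qquad\delta_k=\frac{k^2}{2N^2}+O\Big(\frac{k^3}{N^3}+\frac1{N^2}\Big).
\end{equation}
For $q\ge1$, the second and fourth cumulants of $\log\chi_q^2$ are $\psi'(q/2)=2/q+O(q^{-2})$ and $\psi'''(q/2)=O(q^{-3})$. It follows that, for $k\le\lceil d/2\rceil$, under both $\nu$ and $\nu_a$,
\begin{equation}\label{L4}
\Big\|\sum_{i\le k}(\xi_i-\E\xi_i)\Big\|_4\le C\sqrt{k(t+a+1/p)} .
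\end{equation}
Take $a=t$, $\phi=\sum_{i\le\lceil d/2\rceil}\xi_i$ and $\sigma=C\sqrt{d\tau}$. The two means differ by at least $cLd^3/N^2$, and
\[
\frac{Ld^3}{N^2\sqrt{d\tau}}=\eps\,\frac{d\tau}{1+d\tau}\ge\frac{c_0}2\,\eps .
\]
This proves \eqref{goal}.

\medskip
\noindent\emph{The case $d\tau<c_0$.} As for a single Wishart matrix \cite{BDER}, a cubic statistic detects the difference. Let $\phi=\tr[(R-I)^3]$ and $q_j=\tr R^j$. Then $\phi=3q_1-d+\sum_{i=1}^5\varphi_i$, with
\[
\begin{array}{ll}
\varphi_1=\frac1{15}(q_1^3+6q_1q_2+8q_3),&\mathcal C_1=\{2,4\},\\[2pt]
\varphi_2=-\frac3{20}(q_1^3+q_1q_2-2q_3),\qquad&\mathcal C_2=\{2,-1\},\\[2pt]
\varphi_3=\frac1{12}(q_1^3-3q_1q_2+2q_3),&\mathcal C_3=\{-1,-2\},\\[2pt]
\varphi_4=-(q_1^2+2q_2),&\mathcal C_4=\{2\},\\[2pt]
\varphi_5=q_1^2-q_2,&\mathcal C_5=\{-1\}.
\end{array}
\]
The $\varphi_i$ are multiples of the zonal polynomials of degrees three and two. Their Wishart expectations \cite[Theorem 7.2.7]{Mu} are given by $T_{\mu_n}\varphi_i=\varphi_i\prod_{z\in\mathcal C_i}(1+z/n)$, and $T_{\mu_n}q_1=q_1$. By Proposition \ref{source} and Lemma \ref{moments}, all moments of $\nu_t$ are limits of those of $\mu_{jN}^{*(jL)}*\mu_p$. Since $1/N\le t\le\tau<c_0$, we obtain
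\begin{align*}
\nu(\phi)-\nu_t(\phi)&=\sum_i\varphi_i(I)\prod_{z\in\mathcal C_i}\Big(1+\frac zp\Big)\Big\{\prod_{z\in\mathcal C_i}\Big(1+\frac zN\Big)^L-\prod_{z\in\mathcal C_i}e^{zt}\Big\}\\
&=-\frac L{2N^2}\Big\{\sum_i\varphi_i(I)\sum_{z\in\mathcal C_i}z^2+O(\tau d^3)\Big\}
=-\frac L{2N^2}\big\{d^3+3d^2+4d+O(\tau d^3)\big\}.
\end{align*}
Fix $c_0$ so small that the absolute value is at least $Ld^3/(4N^2)$. Then \eqref{goal} follows if we can take $\sigma=C(d\tau)^{3/2}$.

By the convergence of moments, it suffices to check this for chains of duration $\tau$ with integer $n_\ell$. Write $R=gg^\top$ with $g=A_1\cdots A_m$ and $A_\ell=(\Gamma_\ell\Gamma_\ell^\top/n_\ell)^{1/2}$, where the $\Gamma_\ell$ are independent standard Gaussian $d\times n_\ell$ matrices. The map $\Gamma_\ell\mapsto A_\ell$ is $\sqrt{2/n_\ell}$-Lipschitz in Hilbert--Schmidt norm \cite{AY}. Moreover,
\[
|\nabla_{A_\ell}\phi|\le6\sqrt d\,\|R-I\|_\op^2\,\|g\|_\op\,\|A_1\cdots A_{\ell-1}\|_\op\,\|A_{\ell+1}\cdots A_m\|_\op .
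\]
By H\"older's inequality and Lemma \ref{moments}, the right side has $L^4$ norm at most $Cd^{3/2}\tau$. The Gaussian Poincar\'e inequality in $L^4$, namely $\|\phi-\E\phi\|_4\le C\||\nabla\phi|\|_4$ \cite{Pi}, now gives
\[
\|\phi-\E\phi\|_4^2\le C\sum_\ell\frac{d^3\tau^2}{n_\ell}=C(d\tau)^3 .
\]
This completes the proof of Proposition \ref{main}. \qed

\subsection{Proofs of Propositions \ref{proportional} and \ref{posterior}}

\begin{proof}[Proof of Proposition \ref{proportional}]
The first claim is Proposition \ref{main}, since $\eps\asymp_Md^{5/2}/N$.

For \eqref{fixeda}, take a large integer $m$ and consider the curve $\pi_y=\mu_{m/y}^{*m}*\mu_p$, for $y$ between $m/\lceil m/t\rceil$ and $m/\lceil m/a\rceil$. With $n=m/y$, its derivative is $(\mathsf s_n\mu_n)*\mu_n^{*(m-1)}*\mu_p$. By \eqref{score} and Lemma \ref{projection}, $\|\dot\pi_y\|_{\pi_y}\le C_M(d^{3/2}+d^{5/2}/m)$. Apply Lemma \ref{path} and let $m\to\infty$. Proposition \ref{source} gives $\dH(\nu_t,\nu_a)\le C_Md^{3/2}|t-a|$, and \eqref{fixeda} follows from the triangle inequality. It is trivial when $d>N$.

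Conversely, suppose $\dtv(\Pi_{L,N},\Pi_a)\to0$. Then $d\le N$ eventually. Lemma \ref{test}, together with \eqref{bias}--\eqref{L4}, gives
\[
\max_{k\le\lceil d/2\rceil}k^{3/2}|t-a+m_k|\to0,\qquad m_k:=\frac{L\sum_{i\le k}\delta_i}{\sum_{i\le k}i}\asymp_M\frac kN .
\]
Let $k=\lceil d/2\rceil$ and $k'=\lceil c_1d\rceil$. If $c_1$ is small and $d$ is large, both in terms of $M$, then $m_k-m_{k'}\ge c_Md/N$. Comparing these two indices shows that $d^{5/2}/N\to0$ along every subsequence on which $d\to\infty$. The same is obvious when $d$ is bounded. The index $k$ then gives $d^{3/2}|t-a|\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{posterior}]
The two joint laws of outputs and labels are at distance $\dtv(\Pi_{L,N},\Pi_t)$, and the two laws of the labels are at most that far apart. The expected distance between the posteriors is bounded by the sum of these two distances.

For the second claim, let $u$ and $u'$ be the square roots of the two prior densities multiplied by $\mathcal L(y|\cdot)^{1/2}$. The Hellinger distance between the posteriors is the $L^2$ distance between $u/\|u\|$ and $u'/\|u'\|$. This is at most $2\|u-u'\|/\|u'\|$, and Proposition \ref{main} applies.
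\end{proof}

\subsection{Proof of Proposition \ref{window}}

Throughout this subsection the hypotheses of Proposition \ref{window} are in force. They imply $d^2/N\to0$, $\tau\sim t$ and $\eps\to\sqrt\gamma$. By \eqref{derivative} and \eqref{speed}, we need the exact size of the term containing $\partial_K$. We shall see that, along a long chain, this third-order operator acts like a first-order one. Let $\CI=\Phi'\circ\Phi^{-1}$, with $\CI(0)=\CI(1)=0$.

\begin{lemma}\label{linearization}
Uniformly over chains $\pi$ of duration $t$ with all $n_\ell\ge N$, and over measurable $f:\CS^+\to[0,1]$,
\[
|\partial_KT_\pi f(I)|\le\sqrt{\frac{9d^5}{160\,t}}\ \big\{\CI(\pi(f))+o(1)\big\}.
\]
\end{lemma}

\begin{proof}
Put $t_\circ=\sqrt{t\log d/d}$, so that $t_\circ=o(t)$ and $(\log d)/t_\circ=o(d)$. Let $\mathcal A$ be the set of $\ell$ such that $2t_\circ\le\sum_{i\le\ell}1/n_i\le t-t_\circ$. Then $t_*:=\sum_{\ell\in\mathcal A}1/n_{\ell+1}\sim t$. Call a set of consecutive indices a \emph{window} if its duration lies in $[1/(2d),1/d]$. For lower triangular $X$ and a function $F$ on the group of Cholesky factors, let $\CR_XF(b)=\frac d{ds}F(be^{sX})|_{s=0}$.

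\medskip
\noindent\emph{Step 1: integration by parts on the right.} Fix $\ell\in\mathcal A$. We construct random variables $\zeta_{jk}$, $j\ge k$, such that
\begin{equation}\label{zeta}
\E\,\CR_{E_{jk}}F(b_\ell)=\E[\zeta_{jk}F(b_\ell)],\qquad\sum_{j\ge k}\E\zeta_{jk}^2=o(d^3),
\end{equation}
for every smooth $F$ such that $F$ and the $\CR_XF$ are bounded.

A Bartlett matrix has density proportional to $\prod_kV_{kk}^{n-k}e^{-n|V|^2/2}$. For lower triangular $Y$, the map $V\mapsto Ve^{sY}$ has Jacobian $\prod_ke^{s(d-k+1)Y_{kk}}$. The logarithmic derivative at $s=0$ of the density of $Ve^{sY}$ is therefore
\[
n\tr(V^\top VY)-\sum_k(n+d+1-2k)Y_{kk}=n\tr\big[(V^\top V-\E V^\top V)Y\big].
\]
The entries of $V^\top V$ on and below the diagonal have variance at most $4/n$. They are uncorrelated, because the columns of $V$ are independent and its law is invariant under conjugation by diagonal sign matrices. So the last display has variance at most $4n|Y|^2$.

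For $i\le\ell$ let $g_i=V_{i+1}\cdots V_\ell$. Then $b_\ell e^{sX}=b_{i-1}V_ie^{sg_iXg_i^{-1}}g_i$. Conditioning on all factors except $V_i$ gives $\E\,\CR_XF(b_\ell)=\E[M_i(X)F(b_\ell)]$, where
\[
M_i(X)=n_i\tr\big[(V_i^\top V_i-\E V_i^\top V_i)\,g_iXg_i^{-1}\big].
\]
The $M_i(X)$ are reverse martingale differences, hence orthogonal. Let $\zeta_{jk}$ be the average of $M_i(E_{jk})$ over a window contained in $\{1,\dots,\ell\}$, with weights proportional to $1/n_i$. The identity in \eqref{zeta} then holds, and
\[
\E\zeta_{jk}^2\le8d\max_{i\text{ in the window}}\E|g_iE_{jk}g_i^{-1}|^2 .
\]

If $j-k\le2+5(\log d)/t_\circ$, choose a window ending at $\ell$. Lemma \ref{moments} gives $\E\zeta_{jk}^2\le Cd$, and there are $o(d^2)$ such pairs.

For the other pairs choose a window starting at $1$, so that each $g_i$ has duration at least $t_\circ$. The matrix $g_iE_{jk}g_i^{-1}$ is the product of column $j$ of $g_i$ and row $k$ of $g_i^{-1}$. The column depends only on the diagonal blocks $V'$ of the factors with indices $j,\dots,d$. The row depends only on the blocks $V''$ with indices $1,\dots,k$. The two are thus independent. By \eqref{bartlett} and the formula for the mean of an inverse Wishart matrix,
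\[
\E[V'V'^\top]=\frac{n-j+1}nI,\qquad\E[(V''V''^\top)^{-1}]=\frac n{n-k-1}I .
\]
Bounding the column and the row by the Hilbert--Schmidt norms of their blocks, we get
\[
\E|g_iE_{jk}g_i^{-1}|^2\le d^2\prod_{i<h\le\ell}\frac{n_h-j+1}{n_h-k-1}\le d^2e^{-(j-k-2)t_\circ}\le d^{-3}.
\]
These pairs contribute at most $8$ to the sum, and \eqref{zeta} is proved.

\medskip
\noindent\emph{Step 2: an algebraic reduction of order.} For a smooth function $u$ on $\CS^+$, let $G_k(b)$ be the $k$-th derivative of $A\mapsto u(bAb^\top)$ at $A=I$. For $Y,Z\in\CS$, let $\hat Y$ be the lower triangular matrix with $\hat Y+\hat Y^\top=Y$, and put $Y\diamond Z=\hat YZ+Z\hat Y^\top$. The chain rule gives
\begin{align*}
\CR_{\hat Y}G_1[Z]&=G_2[Y,Z]+G_1[Y\diamond Z],\\
\CR_{\hat Y}G_2[Z,Z']&=G_3[Y,Z,Z']+G_2[Y\diamond Z,Z']+G_2[Z,Y\diamond Z'].
\end{align*}
Using coordinates in the basis $(e_i)$, define
\[
K'=\sum_{i,j,k}K_{ijk}\,(e_i\diamond e_j)\otimes e_k,\qquad v=2\sum_{i,j}K'_{ij}\,e_i\diamond e_j .
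\]
Contract the second identity with $K$ and the first with $K'$. Eliminating $\langle K',G_2\rangle$ yields
\begin{equation}\label{algebra}
\langle K,G_3\rangle=\langle v,G_1\rangle+\sum_{i,j,k}K_{ijk}\CR_{\hat e_i}G_2[e_j,e_k]-2\sum_{i,j}K'_{ij}\CR_{\hat e_i}G_1[e_j].
\end{equation}
By \eqref{mult}, the map $\diamond:\CS\otimes\CS\to\CS$ has norm at most $2\sqrt d$, and
\begin{equation}\label{opnorms}
|K[Y,\cdot,\cdot]|\le\sqrt d\,|Y|,\qquad|K'[Y,Z]|\le2d\,|Y||Z| .
\end{equation}

The matrix $v$ is diagonal, because its construction commutes with conjugation by diagonal sign matrices. To compute it, let $u$ be the logarithm of the $k$-th leading principal minor. Then the $G_j$ do not depend on $b$, and $G_3$ is twice the tensor $K$ of the leading $k\times k$ block. By \eqref{algebra} and \eqref{norms}, $v_{11}+\dots+v_{kk}=(k^3+3k^2+4k)/4$. Therefore
\begin{equation}\label{v}
v_{kk}=\frac{3k^2+3k+2}4,\qquad|v|^2\sim\frac{9d^5}{80}.
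\end{equation}

\medskip
\noindent\emph{Step 3: averaging over the layers.} Let $f_\ell=T_{\mu_{n_{\ell+1}}}\cdots T_{\mu_{n_m}}f$, so that $f_\ell(Q_\ell)$ is a martingale with values in $[0,1]$. For $\ell\in\mathcal A$ apply Step 2 to $u=f_\ell$. By \eqref{weights}, each $G_k$ is bounded and
\[
\E\langle B,G_k(b_\ell)\rangle=\E[h_{n_{\ell+1},B}(W_{\ell+1})f(Q_m)].
\]
For $B=K$ the weight is invariant, so commutativity shows that this equals $\partial_KT_\pi f(I)$. For $B=v$ it equals $\frac12n_{\ell+1}\E[f(Q_m)\tr(vH_{\ell+1})]$.

Choose a window $\{\ell+1,\dots,\ell'\}$ and put $\sigma_\ell=\|f_{\ell'}(Q_{\ell'})-f_\ell(Q_\ell)\|_2$. Apply Lemma \ref{smoothing} to this window, conditionally on $b_\ell$, and to the function $A\mapsto f_{\ell'}(b_\ell Ab_\ell^\top)-f_\ell(Q_\ell)$. It gives $\E|G_k(b_\ell)|^2\le Cd^k\sigma_\ell^2$ for $k=1,2$. Taking expectations in \eqref{algebra} and using \eqref{zeta} and \eqref{opnorms}, we find, uniformly in $\ell\in\mathcal A$,
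\begin{equation}\label{onelayer}
\partial_KT_\pi f(I)=\tfrac12n_{\ell+1}\E[f(Q_m)\tr(vH_{\ell+1})]+o(d^3)\,\sigma_\ell .
\end{equation}
For each $i$, the $\ell$ whose window contains $i$ satisfy $\sum1/n_{\ell+1}\le1/d$. By orthogonality of martingale increments, $\sum_{\ell\in\mathcal A}\sigma_\ell^2/n_{\ell+1}\le1/d$. Average \eqref{onelayer} with weights $1/(t_*n_{\ell+1})$ and use Cauchy--Schwarz on the error. This gives
\[
\partial_KT_\pi f(I)=\frac{|v|}{\sqrt{2t_*}}\,\E[f(Q_m)\,\Xi]+o\Big(\frac{d^{5/2}}{\sqrt t}\Big),\qquad\Xi=\frac1{\sqrt{2t_*}\,|v|}\sum_{\ell\in\mathcal A}\tr(vH_{\ell+1}).
\]
By \eqref{cumulants}, $\Xi$ has mean $0$, variance $1$, and $j$-th cumulant $O_j((NL)^{1-j/2})$ for $j\ge3$. It therefore tends to $\mathcal N(0,1)$ in the Wasserstein distance of order one, uniformly over the chains considered. Let $y=\pi(f)$, which we may assume lies in $(0,1)$, and let $z=\Phi^{-1}(1-y)$. Then
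\[
\pm\E[f(Q_m)\,\Xi]\le zy+\E(\pm\Xi-z)_+=\CI(y)+o(1),
\]
uniformly in $y$. Together with \eqref{v} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{window}]
\emph{Upper bound.} Convolution with $\mu_p$ decreases $\dtv$, so we may take $p=\infty$. Use the curve $\pi_x$ of Section \ref{upper} with $j=N$. Proposition \ref{main} gives $\dtv(\pi_0,\CQ_t)\le C\eps/N\to0$. For a continuous $f:\CS^+\to[0,1]$ put $y(x)=\pi_x(f)$. By \eqref{derivative}, \eqref{speed} and Lemma \ref{linearization},
\[
|y'(x)|\le x\sqrt{\gamma/10}\ \CI(y(x))+o(1)\,g(x),
\]
uniformly in $x$ and $f$. We integrate this inequality by composing with $\Phi^{-1}$, as in \cite{BaL}. Fix $\eta\in(0,1/2)$ and let $y_\eta$ be $y$ truncated to $[\eta,1-\eta]$. Since $(\Phi^{-1})'=1/\CI$,
\[
|\Phi^{-1}(y_\eta(1))-\Phi^{-1}(y_\eta(0))|\le\sqrt{\gamma/40}+o(1)/\CI(\eta).
\]
An interval of length $\Delta$ has standard Gaussian measure at most $2\Phi(\Delta/2)-1$. Taking the supremum over $f$, we conclude that
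\[
\limsup\dtv(\pi_1,\pi_0)\le2\Phi\big(\sqrt{\gamma/160}\big)-1+2\eta .
\]
Now let $\eta\downarrow0$.

\emph{Lower bound.} With the notation of Section \ref{lower}, let $\phi=\sum_{k\le d}k^2\xi_k$. The summands coming from $\mu_p$ have the same law under $\nu$ and $\nu_t$, and their total variance is $O(d^4\log d)=o(td^5)$. The remaining part has variance asymptotic to $2td^5/5$ under both laws. It is Gaussian under $\nu_t$. Under $\nu$ it is asymptotically Gaussian, because its fourth-moment Lyapunov ratio is $O(1/(Ld))$. By \eqref{bias} and \eqref{delta},
\[
\nu_t(\phi)-\nu(\phi)=L\sum_{k\le d}k^2\delta_k\sim\frac{td^5}{10N}.
\]
This shift is asymptotically $\sqrt{\gamma/40}$ standard deviations. The event that $\phi$ exceeds the midpoint of the two means gives $\liminf\dtv(\nu,\nu_t)\ge2\Phi(\sqrt{\gamma/160})-1$.
\end{proof}

\appendix

\section{Three lemmas on distances between measures}

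The following facts are elementary. The averaging in the first is the argument used for the maximal correlation of partial sums \cite{DKS}. The second is the classical comparison between Hellinger distance and Fisher length.

\begin{lemma}\label{averaging}
Let $\pi,\pi'$ be invariant probability measures and $\alpha\ll\pi$ an invariant signed measure of total mass zero. Then
\[
\|\alpha*\pi'\|_{\pi*\pi'}\le\|\alpha\|_\pi,\qquad\|\alpha*\pi^{*(m-1)}\|_{\pi^{*m}}\le m^{-1/2}\|\alpha\|_\pi .
\]
\end{lemma}

\begin{proof}
The first bound follows from $(\alpha*\pi')(f)=\alpha(T_{\pi'}f)$ and Jensen's inequality. For the second, let $w=d\alpha/d\pi$, let $A_1,\dots,A_m$ be independent with law $\pi$, and put $g=A_1^{1/2}\cdots A_m^{1/2}$. By commutativity, $(\alpha*\pi^{*(m-1)})(f)=\E[f(gg^\top)w(A_i)]$ for every $i$. Average over $i$ and apply Cauchy--Schwarz, using that the $w(A_i)$ are independent and centered.
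\end{proof}

\begin{lemma}\label{path}
Let $(\pi_x)_{x_0\le x\le x_1}$ be a weakly continuous curve of probability measures on $\CS^+$. Suppose that on $(x_0,x_1)$ it is a $C^1$ curve of densities in $L^1$. Then
\[
\dH(\pi_{x_0},\pi_{x_1})\le\frac12\int_{x_0}^{x_1}\|\dot\pi_x\|_{\pi_x}\,dx .
\]
\end{lemma}

\begin{proof}
On a compact subinterval, choose versions of the densities that are absolutely continuous in $x$ at almost every point. Apply Minkowski's integral inequality to $\frac d{dx}\sqrt{\pi_x+\eta}=\dot\pi_x/(2\sqrt{\pi_x+\eta})$, and let $\eta\downarrow0$ by Fatou's lemma. The endpoints are reached because $\dH$ is jointly lower semicontinuous under weak convergence.
\end{proof}

\begin{lemma}\label{test}
Suppose that $\phi$ has centered $L^4$ norm at most $\sigma$ under both $\nu$ and $\nu'$, and let $\Delta=|\nu(\phi)-\nu'(\phi)|/\sigma$. Then
\[
\Big(\frac\Delta{1+\Delta}\Big)^2\le4\,\dtv(\nu,\nu')\,\dH(\nu,\nu').
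\]
\end{lemma}

\begin{proof}
Assume $\nu(\phi)=0$, so that both $L^4$ norms of $\phi$ are at most $\sigma(1+\Delta)$. Two applications of Cauchy--Schwarz give
\[
\sigma^2\Delta^2\le\int|d\nu-d\nu'|\int\phi^2\,|d\nu-d\nu'|\le2\dtv\,\dH\,\big(\nu(\phi^4)^{1/2}+\nu'(\phi^4)^{1/2}\big).\qedhere
\]
\end{proof}

\section{Moments of short chains}

\begin{lemma}\label{moments}
For a chain of duration $\theta\le2/d$ and every $q\ge1$,
\[
\big\|\,\|Q_m-I\|_\op\big\|_q\le C_q\sqrt{d\theta}.
\]
If moreover all $n_\ell\ge100d$, then $\E\big[(\|b_m\|_\op\|b_m^{-1}\|_\op)^{20}\big]\le C$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$. By invariance and \eqref{bartlett}, $u^\top Q_mu$ is distributed as a product of independent variables $\chi^2_{n_\ell}/n_\ell$. Likewise $u^\top Q_m^{-1}u$ is distributed as a product of independent variables $n_\ell/\chi^2_{n_\ell-d+1}$.

The cumulant generating function of $\log(\chi_n^2/n)$ has derivative $\psi(n/2)-\log(n/2)\in[-2/n,0]$ at zero. Its second derivative is $\psi'(n/2+\lambda)\le20/n$ for $\lambda\ge-n/4$. Hence $Y=\log(u^\top Q_mu)$ satisfies
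\[
\E e^{\lambda Y}\le\exp(2|\lambda|\theta+10\lambda^2\theta),\qquad\lambda\ge-\frac1{4\theta}.
\]
Let $s=qd$. Taking $\lambda=\pm\frac14\min\{\sqrt{s/\theta},1/\theta\}$ gives $\|Y\|_{2s}\le C(\sqrt{s\theta}+s\theta)$, and taking $\lambda=2s$ gives $\|e^Y\|_{2s}\le C_q$. Since $|e^Y-1|\le|Y|(1+e^Y)$, we get $\|u^\top(Q_m-I)u\|_s\le C_q\sqrt{d\theta}$.

The unit sphere has a $1/4$-net of at most $9^d$ points, and $\|A\|_\op\le2\max|u^\top Au|$ over this net for every symmetric $A$. Passing to the operator norm thus multiplies the $L^s$ bound by at most $2\cdot9^{d/s}\le18$. This proves the first claim.

For the second, take $s=20d$. If $n\ge100d$, then
\[
\E\big(n/\chi^2_{n-d+1}\big)^s=\prod_{j=1}^s\frac n{n-d+1-2j}\le e^{82sd/n}.
\]
So $\|u^\top Q_m^{-1}u\|_s\le e^{82d\theta}$, and the same net gives $\E\|Q_m^{-1}\|_\op^{20}\le C$. The conclusion follows from Cauchy--Schwarz, since $\|b_m^{\pm1}\|_\op^2=\|Q_m^{\pm1}\|_\op$.
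\end{proof}

\end{document}
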